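\documentclass[12pt]{article}
\usepackage[a4paper, total={6.8in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rh}{R_{\textnormal{h}}}
\newcommand{\set}{\mathcal}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\Pns}{\mathsf{P}^{\textnormal{NS}}}
\newcommand{\Cns}{C^{\textnormal{NS}}}
\newcommand{\Cres}{\widetilde{C}^{\textnormal{NS}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Non-Signaling Correlations and the Message-Cognizant Helper:\\
No Capacity Gain and a Sharp One-Shot Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
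\maketitle

\begin{abstract}
The largest possible benefit of non-signaling correlations is determined for finite-alphabet state-dependent channels with a noncausal, message-cognizant helper whose description reaches both encoder and decoder. Shared among the three terminals, such correlations do not increase capacity. At every blocklength they raise the optimal success probability by a factor of at most $2/(1-e^{-2})$, and no smaller constant holds for all channels and code sizes. The reciprocal of this constant is the best ratio to which an optimal classical code can be approximated in polynomial time, unless $\textnormal{P}=\textnormal{NP}$. A single-letter formula is also found for the non-signaling capacity when the helper is denied the message, or the decoder the description.
\end{abstract}

\section{Introduction and Main Results}

A state-dependent discrete memoryless channel (SD-DMC) is considered whose states are known in advance to a helper. The helper also knows the message, and it sends one rate-limited description to the encoder and the decoder. Lapidoth, Wang, and Yan \cite{LWY} found the capacity of this channel. We ask how far their result could be improved if the three terminals shared entanglement or, more generally, arbitrary non-signaling (NS) correlations.

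There is reason to expect a gain. NS correlations do not increase the capacity of a channel without states \cite{Matthews}, but Yao and Jafar showed that they can do so when the encoder knows the states noncausally \cite{YJ1} or causally \cite{YJ2}. In the causal case even entanglement can increase capacity \cite{YJ3}.

For the helper of \cite{LWY} we show that there is no capacity gain, and we quantify what remains. For each number of descriptions we find the worst-case ratio of the classical to the NS success probability. It is $1-e^{-1}\approx0.632$ without help, about $0.513$ with one bit of help, and it tends to $(1-e^{-2})/2\approx0.432$ as the description grows. We also find the NS capacity when the helper does not know the message or the decoder does not receive the description. With a message-oblivious helper, NS correlations can increase capacity by an arbitrarily large factor.

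The closest earlier work is by Barman and Fawzi \cite{BF}. For channels without a helper they obtained the ratio $1-e^{-1}$, a tight example, and a matching hardness result, starting from the linear program of Matthews \cite{Matthews}. We follow their plan. The ratio $1-e^{-1}$ also holds for channel simulation \cite{BFO}, and $(1-e^{-1})^2$ is an achievable approximation ratio for deterministic broadcast channels \cite{FF}. In our problem the codewords form an array. The helper selects from a row, the decoder selects from a column, and they must select the same entry. We coordinate them through common thresholds, in the spirit of the Poisson matching lemma \cite{LA}, and through common priorities. Priorities lead to the constant $(1-e^{-2})/2$ also in the rounding of fractional matchings \cite{GL}. Here that constant turns out to be optimal.

\subsection{Problem Formulation}

The input, output, and state alphabets $\set X$, $\set Y$, and $\set S$ are finite. The state has PMF $Q_S$, and the channel law is $W(y|x,s)$. We describe a single channel use. Blocklength $n$ is the special case of the channel $(Q_S^n,W^n)$. Logarithms are to base two, and $[N]=\{1,\dots,N\}$.

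The message is uniform on $[\sM]$ and independent of the state, and the description takes values in $[\sT]$. A \emph{classical code}, as in \cite{LWY}, consists of a helper $t=h(s,m)$, an encoder $x=f(m,t)$, and a decoder $\hat m=\psi(y,t)$. Its success probability is
\begin{equation}\label{eq:classical}
\frac1{\sM}\sum_{m,t,s,y}Q_S(s)\,W\bigl(y|f(m,t),s\bigr)\,\ind\{h(s,m)=t\}\,\ind\{\psi(y,t)=m\}.
\end{equation}
The maximum of \eqref{eq:classical} over all codes is denoted $\Pc(\sM,\sT)$.

An \emph{NS box} is a conditional PMF $\Gamma(t,x,\hat m\,|\,a,b,c)$. Here $a,b,c$ are the inputs of the helper, the encoder, and the decoder, and $t,x,\hat m$ are their respective outputs. Summing over the output of any one terminal must remove the dependence on that terminal's input. Each marginal thus depends only on the inputs of the terminals it retains, and we indicate these by the subscripts H, E, and D. The helper uses the box with input $(s,m)$, then the encoder with input $(m,t)$, and last the decoder with input $(y,t)$. The success probability is
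\begin{equation}\label{eq:ns}
\frac1{\sM}\sum_{m,t,s,x,y}Q_S(s)\,W(y|x,s)\,\Gamma\bigl(t,x,m\,\big|\,(s,m),(m,t),(y,t)\bigr),
\end{equation}
and its maximum over all boxes is $\Pns(\sM,\sT)$. Classical codes are boxes, and so are codes in which the terminals measure a shared quantum state.

We also consider three \emph{restricted settings}. In the first, the helper's input is $s$ alone, so the helper is message oblivious. In the second, the decoder's input is $y$ alone. In the third, both restrictions apply.

In each setting, capacity is the supremum of the rates $R$ for which the optimal success probability over $(Q_S^n,W^n)$ tends to one when $\sM=\lceil2^{nR}\rceil$ and $\sT=\lfloor2^{n\Rh}\rfloor$. In the unrestricted setting we write $C(\Rh)$ for classical codes and $\Cns(\Rh)$ for NS boxes.

\subsection{Main Results}

We begin with two expressions that appear in the theorems. The capacity theorem of \cite{LWY} states that
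\begin{equation}\label{eq:LWY}
C(\Rh)=\max\; I(U;Y|V)-I(U;S|V)+\Rh,
\end{equation}
where the maximum is over the PMFs $Q_VQ_SQ_{U|S,V}Q_{X|U,V}W$ with $I(U;S|V)\le\Rh$. Neither auxiliary variable is needed.

\begin{proposition}\label{prop:noaux}
For every SD-DMC and every $\Rh\ge0$,
\begin{equation}\label{eq:C}
C(\Rh)=\max_{Q_{X|S}\colon I(X;S)\le\Rh} I(X;Y)-I(X;S)+\Rh .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

The difference $I(X;Y)-I(X;S)$ is familiar from embedding problems in which the decoder must recover the channel input \cite{SS}.

\begin{definition}
For positive integers $\sT,\sT'$ and $\beta>0$, let $\alpha=\sT'/\sT$ and, with $0^0=1$,
\begin{equation}\label{eq:gamma}
\phi(\tau)=\alpha\Bigl(1-\frac1{\sT}\Bigr)^{\lfloor\sT'\tau\rfloor},
\qquad
\gamma(\sT,\sT',\beta)=\int_0^1\phi(\tau)\,e^{-\beta\tau}\dd\tau .
\end{equation}
\end{definition}

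\begin{proposition}\label{prop:gamma}
We have
\begin{equation}\label{eq:gammabound}
\gamma(\sT,\sT',\beta)\ge\frac{\alpha}{\alpha+\beta}\bigl(1-e^{-\alpha-\beta}\bigr),
\end{equation}
and the left side tends to the right side as $\sT\to\infty$ with $\alpha$ and $\beta$ fixed.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

The main theorem compares a box with a classical code, possibly of different size.

\begin{theorem}\label{thm:main}
For every channel $(Q_S,W)$ and all positive integers $\sM,\sT,\sM',\sT'$,
\begin{equation}\label{eq:main}
\Pc(\sM',\sT')\ge\gamma(\sT,\sT',\sM'/\sM)\;\Pns(\sM,\sT).
\end{equation}
Conversely, for all $\sT,\sT'$, every rational $\beta>0$, and every $\delta>0$, there are a channel and integers $\sM$ and $\sM'=\beta\sM$ for which
\begin{equation}\label{eq:tight}
\Pns(\sM,\sT)=1\qquad\text{and}\qquad\Pc(\sM',\sT')\le\gamma(\sT,\sT',\beta)+\delta .
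\end{equation}
\end{theorem}
\begin{proof}
Section~\ref{sec:round} proves \eqref{eq:main}, and Section~\ref{sec:tight} proves \eqref{eq:tight}.
\end{proof}

\begin{corollary}\label{cor:main}
For every channel, all $\sM,\sT$, and every positive integer $b$,
\begin{align}
\Pc(\sM,\sT)&\ge\frac{1-e^{-2}}{2}\,\Pns(\sM,\sT),\label{eq:ratio}\\
\Pc(\sM,2^b\sT)&\ge(1-2^{-b})\,\Pns(\sM,\sT).\label{eq:bits}
\end{align}
The constant in \eqref{eq:ratio} cannot be increased. For every SD-DMC and every $\Rh\ge0$,
\begin{equation}
\Cns(\Rh)=C(\Rh).
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:gamma} with $\beta=1$. The choice $\alpha=1$ gives \eqref{eq:ratio} and its sharpness. Since $\alpha^2\le e^{\alpha+1}$, the right side of \eqref{eq:gammabound} is at least $1-1/\alpha$, which gives \eqref{eq:bits}. Using \eqref{eq:bits} with $b=\lfloor n\delta\rfloor$ shows that $\Cns(\Rh)\le C(\Rh+\delta)$ for every $\delta>0$. By compactness, \eqref{eq:C} is right-continuous in $\Rh$.
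\end{proof}

Thus, whatever the blocklength, ten more bits of description replace any NS box at a cost of less than $10^{-3}$ in error probability. The constant in \eqref{eq:ratio} also governs the design of classical codes.

\begin{theorem}\label{thm:algo}
Suppose $Q_S$ and $W$ are given as tables of rational numbers, and $\sM$ and $\sT$ in unary. A classical code with success probability at least $\frac12(1-e^{-2})\,\Pc(\sM,\sT)$ can be found in deterministic polynomial time. For every $\delta>0$, it is NP-hard to distinguish $\Pc(\sM,\sT)=1$ from $\Pc(\sM,\sT)\le\frac12(1-e^{-2})+\delta$.
\end{theorem}
\begin{proof}
The algorithm is in Section~\ref{sec:round} and the reduction in Section~\ref{sec:hard}.
\end{proof}

To our knowledge, the classical capacities of the restricted settings are unknown in general. Their NS capacities differ from \eqref{eq:C} in one term.

\begin{theorem}\label{thm:restricted}
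For every SD-DMC and every $\Rh>0$, each of the three restricted settings has the NS capacity
\begin{equation}\label{eq:Cres}
\Cres(\Rh)=\max_{Q_{X|S}\colon I(X;S)\le\Rh} I(X;Y)-I(X;S)+\min\bigl\{\Rh,\,I(X;S|Y)\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:resdirect} for achievability and Section~\ref{sec:resconverse} for the converse.
\end{proof}

By the chain rule, the objective in \eqref{eq:Cres} equals
\begin{equation}\label{eq:minform}
\min\bigl\{I(X;Y)-I(X;S)+\Rh,\;I(X;Y|S)\bigr\}.
\end{equation}

\begin{remark}
The channels in \eqref{eq:tight} have large alphabets and are used with many more messages than descriptions. We do not claim that \eqref{eq:main} is tight for a fixed $\sM$, or that it remains tight when only quantum boxes are allowed.
\end{remark}

\subsection{Discussion}

Four special cases relate these theorems to what was known.

\bigskip

\emph{No help: $\sT=\sT'=1$.} Here $\gamma=(1-e^{-\beta})/\beta$, which is the large-$\sM$ form of the bound in \cite{BF}.

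\bigskip

\emph{Abundant help: $\Rh\ge H(S)$.} Now \eqref{eq:Cres} equals $\max I(X;Y|S)$, the NS capacity found in \cite{YJ1} for an encoder that knows the states. In the unrestricted setting, the helper could reveal the states, let the encoder use the box of \cite{YJ1}, and fill the rest of the description with message bits. This yields $\max I(X;Y|S)+\Rh-H(S)$, a rate that classical codes already achieve \cite{LWY}.

\bigskip

\emph{Scarce help.} By \eqref{eq:C} and \eqref{eq:Cres}, $\Cres(\Rh)=C(\Rh)$ if and only if some maximizer in \eqref{eq:C} satisfies $I(X;S|Y)\ge\Rh$. Suppose that $I(X;Y|S)>I(X;Y)$ whenever $X$ is independent of $S$ and achieves the capacity of the state-averaged channel. At such inputs $I(X;S|Y)>0$, and as $\Rh\downarrow0$ the maximizers in \eqref{eq:C} accumulate only at such inputs. Hence $\Cres(\Rh)=C(\Rh)$ for all sufficiently small $\Rh$. In this regime a box attains the capacity of \cite{LWY} although the helper never sees the message and the decoder never sees the description.

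\bigskip

\emph{Binary additive noise.} Consider the following modulo-sum channel, of the kind studied in \cite{ARY}. The state is a fair bit and $Y=X\oplus Z$. The noise $Z$ equals $S$ with probability $\eta\in(0,1)$ and is an independent fair bit otherwise. Since $I(X;Y)\le I(X;Z)\le I(X;S)$, we have $C(\Rh)=\Rh$. A uniform input independent of $S$ then gives
\begin{equation}
\Cres(\Rh)=C(\Rh)=\Rh,\qquad 0<\Rh\le I(S;Z).
\end{equation}

A message-oblivious helper with entanglement achieves at most $\eta\Rh$. To see this, let $E$ and $D$ be the quantum systems of the encoder and the decoder after the helper has produced $T$. The pair $(E,D)$ is independent of $S^n$, so $I(S^n;T,E,D)\le n\Rh$, as in \cite{IC}. The noise depends on the states only through those in a random set $\set J$ that contains each index with probability $\eta$. The chain rule and the independence of the states give
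\[
I(Z^n;T,E,D)\le I(S_{\set J};T,E,D|\set J)\le\eta\sum_{k=1}^nI(S_k;T,E,D|S^{k-1})\le\eta\,n\Rh .
\]
The message $M$ is independent of $(Z^n,T,E,D)$, and $X^n$ is obtained from $(M,T,E)$. Therefore
\[
I(M;Y^n,T,D)\le n-H(Y^n|M,X^n,T,D)=I(Z^n;M,X^n,T,D)\le\eta\,n\Rh ,
\]
and data processing and Fano's inequality prove the claim. For a message-oblivious helper, the NS capacity can thus exceed both the classical and the entanglement-assisted capacity by an arbitrarily large factor.

\section{A Linear Program}

As in the two-terminal problems of \cite{Matthews,CLMW}, we replace a box by a few averages.

\begin{definition}
A quadruple of real functions $q(x)$, $p(x|s)$, $v(x,y)$, $r(x,s,y)$ is \emph{feasible} for $(\sM,\sT)$ if, for all arguments,
\begin{gather}
r\ge0,\qquad p-r\ge0,\qquad \sT v-r\ge0,\qquad \sT q-p-\sT v+r\ge0,\label{eq:F1}\\
\sum_xq(x)=1,\qquad\sum_xp(x|s)=1,\qquad\sum_xv(x,y)=\frac1{\sM}.\label{eq:F2}
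\end{gather}
It is \emph{balanced} if, in addition, $\sum_xr(x,s,y)=1/\sM$ for all $s,y$. Its \emph{value} is
\[
\sum_{x,s,y}Q_S(s)\,W(y|x,s)\,r(x,s,y).
\]
\end{definition}

The inequalities \eqref{eq:F1} imply
\begin{equation}\label{eq:implied}
0\le p\le\sT q,\qquad0\le v\le q,\qquad r\le\min\{p,\sT v\}.
\end{equation}

\begin{lemma}\label{lem:boxtolp}
The success probability of any NS box is the value of a feasible quadruple. In each restricted setting, it is the value of a balanced one.
\end{lemma}

\begin{proof}
Define
\begin{align*}
r(x,s,y)&=\frac1{\sM}\sum_{m,t}\Gamma\bigl(t,x,m\,\big|\,(s,m),(m,t),(y,t)\bigr),\\
p(x|s)&=\frac1{\sM}\sum_{m,t}\Gamma_{\rm HE}\bigl(t,x\,\big|\,(s,m),(m,t)\bigr),\\
v(x,y)&=\frac1{\sM\sT}\sum_{m,t}\Gamma_{\rm ED}\bigl(x,m\,\big|\,(m,t),(y,t)\bigr),\\
q(x)&=\frac1{\sM\sT}\sum_{m,t}\Gamma_{\rm E}\bigl(x\,\big|\,(m,t)\bigr).
\end{align*}
The value of this quadruple is \eqref{eq:ns}. Summing $q$, $p$, and $v$ over $x$ gives \eqref{eq:F2}, because $\sum_t\Gamma_{\rm H}(t|(s,m))=1$ and $\sum_m\Gamma_{\rm D}(m|(y,t))=1$.

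To verify \eqref{eq:F1}, give the box the fixed inputs $(s,m)$, $(m,t)$, and $(y,t)$. Split the event that the encoder outputs $x$ into four parts, according to whether the helper outputs $t$ and whether the decoder outputs $m$. Summing the four probabilities over $(m,t)$ and dividing by $\sM$ yields the four expressions in \eqref{eq:F1}.

Finally,
\[
\sum_xr(x,s,y)=\frac1{\sM}\sum_{m,t}\Gamma_{\rm HD}\bigl(t,m\,\big|\,(s,m),(y,t)\bigr).
\]
If the helper's input does not include $m$, sum first over $m$ and then over $t$. If the decoder's input does not include $t$, sum in the opposite order. Either way the result is $1/\sM$.
\end{proof}

\begin{lemma}\label{lem:lptobox}
Let $\sM\ge2$. The value of any balanced quadruple is the success probability of an NS box in which the helper's input is $s$ alone and the decoder's input is $y$ alone.
\end{lemma}

\begin{proof}
Define
\[
\Gamma\bigl(t,x,\hat m\,\big|\,s,(m,t'),y\bigr)=\frac1{\sT}\cdot
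\begin{cases}
r & t=t',\ \hat m=m,\\[2pt]
\dfrac{p-r}{\sM-1} & t=t',\ \hat m\ne m,\\[8pt]
\dfrac{\sT v-r}{\sT-1} & t\ne t',\ \hat m=m,\\[8pt]
\dfrac{\sT q-p-\sT v+r}{(\sM-1)(\sT-1)} & t\ne t',\ \hat m\ne m.
\end{cases}
\]
If $\sT=1$, the last two cases do not occur. Their numerators then vanish, because they are nonnegative and sum over $x$ to zero.

By \eqref{eq:F1}, $\Gamma$ is nonnegative. Its sum over $x$ is $1/(\sM\sT)$ in every case, so $\Gamma$ is a conditional PMF and the encoder cannot signal. Its sum over $t$ is $v$ if $\hat m=m$ and $(q-v)/(\sM-1)$ otherwise, and neither depends on $s$. Its sum over $\hat m$ is $p/\sT$ if $t=t'$ and $(\sT q-p)/(\sT(\sT-1))$ otherwise, and neither depends on $y$. Hence $\Gamma$ is an NS box. Substituting it in \eqref{eq:ns} gives the value of the quadruple.
\end{proof}

\section{Achievability}

Two elementary facts are used here and in the converse. The first is Hardy's lemma. If $w\colon[0,1]\to[0,w_0]$ is nonincreasing, $g_1$ and $g_2$ are integrable, and $\epsilon\ge0$, then
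\begin{equation}\label{eq:hardy}
\int_0^ug_1\le\int_0^ug_2+\epsilon\quad\text{for all }u\in[0,1]
\qquad\Longrightarrow\qquad
\int_0^1g_1w\le\int_0^1g_2w+\epsilon w_0 .
\end{equation}
It follows by writing $w$ as the integral of the indicators of its superlevel sets, which are intervals starting at zero.

Second, for a positive integer $K$ and real $z\ge0$,
\begin{equation}\label{eq:FK}
F_K(z)\triangleq\frac1K\int_0^z\Bigl(1-\frac1K\Bigr)^{\lfloor\zeta\rfloor}\dd\zeta
=1-\Bigl(1-\frac1K\Bigr)^{\lfloor z\rfloor}\Bigl(1-\frac{z-\lfloor z\rfloor}{K}\Bigr)\ge1-e^{-z/K}.
\end{equation}
The function $F_K$ is concave, and $\int_0^u\phi=F_{\sT}(\sT'u)$.

\subsection{Classical Codes from a Feasible Quadruple}\label{sec:round}

Fix a quadruple that is feasible for $(\sM,\sT)$ and has value $\Lambda$, and let $\beta=\sM'/\sM$. We construct a classical code with $\sM'$ messages, $\sT'$ descriptions, and success probability at least $\gamma(\sT,\sT',\beta)\,\Lambda$. By Lemma~\ref{lem:boxtolp}, this proves \eqref{eq:main}.

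For each cell $(m,t)$ of an $\sM'\times\sT'$ array, draw a codeword $X_{mt}\sim q$ and a threshold $\xi_{mt}$ uniform on $[0,1)$. Draw also one uniform $\theta\in[0,1)$. All these variables are independent. The \emph{priority} of the cell is
\[
\tau_{mt}=\theta+\frac m{\sM'}+\frac t{\sT'}\pmod1 .
\]
Call the cell
\[
\text{\emph{$s$-eligible} if }\ \xi_{mt}<\frac{p(X_{mt}|s)}{\sT\,q(X_{mt})},
\qquad\qquad
\text{\emph{$y$-eligible} if }\ \xi_{mt}<\frac{v(X_{mt},y)}{q(X_{mt})}.
\]
Given $(s,m)$, the helper selects the $s$-eligible cell of smallest priority in row $m$ and announces its column $t$. The encoder sends $X_{mt}$. Given $(y,t)$, the decoder selects the $y$-eligible cell of smallest priority in column $t$ and outputs its row. A terminal that finds no eligible cell outputs $1$, and we do not count successes obtained in this way.

We average \eqref{eq:classical} over the code, term by term, so $s$ and $y$ are fixed summation indices. By \eqref{eq:implied}, both eligibility ratios lie in $[0,1]$. By \eqref{eq:F2}, a cell is $s$-eligible with probability $1/\sT$ and $y$-eligible with probability $1/\sM$. Since both tests use the same threshold,
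\begin{equation}\label{eq:both}
\Pr\bigl[X_{mt}=x,\text{ and $(m,t)$ passes both tests}\bigr]
=\min\Bigl\{\frac{p(x|s)}{\sT},\,v(x,y)\Bigr\}\ge\frac{r(x,s,y)}{\sT}.
\end{equation}

The priorities in a row are equally spaced modulo one, as are those in a column. Hence exactly $\lfloor\sT'\tau_{mt}\rfloor$ cells precede $(m,t)$ in its row, and exactly $\lfloor\sM'\tau_{mt}\rfloor$ precede it in its column. These cells are distinct from one another and from $(m,t)$, and $\tau_{mt}$ is uniform on $[0,1)$. Given the event in \eqref{eq:both}, both terminals therefore select $(m,t)$ with probability
\[
\int_0^1\Bigl(1-\frac1{\sT}\Bigr)^{\lfloor\sT'\tau\rfloor}\Bigl(1-\frac1{\sM}\Bigr)^{\lfloor\sM'\tau\rfloor}\dd\tau .
\]
Summing over the $\sM'\sT'$ cells and over $x,s,y$ shows that the expected success probability is at least
\begin{equation}\label{eq:rounded}
\Lambda\int_0^1\phi(\tau)\Bigl(1-\frac1{\sM}\Bigr)^{\lfloor\sM'\tau\rfloor}\dd\tau .
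\end{equation}
By \eqref{eq:FK},
\[
\int_0^u\Bigl(1-\frac1{\sM}\Bigr)^{\lfloor\sM'\tau\rfloor}\dd\tau=\frac{F_{\sM}(\sM'u)}{\beta}\ge\int_0^ue^{-\beta\tau}\dd\tau .
\]
Applying \eqref{eq:hardy} with $w=\phi$ shows that \eqref{eq:rounded} is at least $\gamma(\sT,\sT',\beta)\,\Lambda$. Some realization of the code does at least as well as the average, and \eqref{eq:main} follows.

For the algorithm of Theorem~\ref{thm:algo}, let $\sM'=\sM$ and $\sT'=\sT$. Maximizing the value over the feasible quadruples is a linear program of polynomial size. Its optimum is at least $\Pns(\sM,\sT)\ge\Pc(\sM,\sT)$. The code depends on $\theta$ only through $\lfloor\sM\sT\theta\rfloor$. Given $X_{mt}$, it depends on $\xi_{mt}$ only through its position among $|\set S|+|\set Y|$ rational numbers. Once $\theta$ and some of the cells are fixed, the conditional expectation of the counted success probability is a polynomial-size sum of products over independent cells. We can thus fix $\theta$, and then the cells one at a time, in polynomial time and without decreasing this expectation.

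\subsection{The Restricted Settings}\label{sec:resdirect}

By Lemma~\ref{lem:lptobox}, it suffices to find balanced quadruples for $(Q_S^n,W^n)$ whose values tend to one. Since $\Rh>0$, mixing $Q_{X|S}$ slightly with $Q_X$ makes the constraint in \eqref{eq:Cres} strict. By continuity we may therefore assume $I(X;S)<\Rh$. Let $R>0$ be smaller than \eqref{eq:minform}, and let $n$ be so large that $\sT\ge8$. Note that $\sM\ge2$. In this subsection $x,s,y$ denote $n$-tuples.

Let $\set G$ be the set of triples $(x,s,y)$ for which
\begin{equation}\label{eq:G}
Q_{X|S}^n(x|s)\le\min\Bigl\{\frac{\sT}8\,Q_X^n(x),\;\frac{\sT}{2\sM}\,Q_{X|Y}^n(x|y),\;\frac1{\sM}\,Q_{X|S,Y}^n(x|s,y)\Bigr\}.
\end{equation}
Conditional PMFs given null events are chosen arbitrarily. Our assumptions read
\[
H(X)-H(X|S)<\Rh,\qquad H(X|Y)-H(X|S)<\Rh-R,\qquad H(X|S,Y)-H(X|S)<-R .
\]
By the law of large numbers, the probability of $\set G$ under $(Q_SQ_{X|S}W)^n$ tends to one.

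Let $q=Q_X^n$ and $p_0=Q_{X|S}^n\,\ind\{Q_{X|S}^n\le\sT q/8\}$, and let
\[
r_0=\Bigl(1-\frac1{\sM}\Bigr)Q_{X|S}^n\,\ind_{\set G},
\qquad
v_0(x,y)=\frac1{\sT}\max_sr_0(x,s,y).
\]
By \eqref{eq:G}, we have $\sum_xr_0\le1/\sM$, $\sum_xv_0\le1/(2\sM)$, and $v_0\le q/8$. Now restore the required sums by setting
\[
p=p_0+\Bigl(1-\sum_xp_0\Bigr)q,\qquad
r=r_0+\Bigl(\frac1{\sM}-\sum_xr_0\Bigr)p,\qquad
v=v_0+\Bigl(\frac1{\sM}-\sum_xv_0\Bigr)q .
\]
Then \eqref{eq:F2} and the balance condition hold, and $p\le(\sT/8+1)q\le\sT q/4$. The inequalities \eqref{eq:F1} follow from
\begin{gather*}
0\le r\le r_0+\frac p{\sM}\le p,\qquad\quad
\sT v\ge r_0+\frac{\sT q}{2\sM}\ge r_0+\frac p{\sM}\ge r,\\
p+\sT v\le\Bigl(\frac14+\frac18+\frac1{\sM}\Bigr)\sT q\le\sT q .
\end{gather*}
Since $r\ge r_0$, the value is at least $(1-1/\sM)\Pr[\set G]$, which tends to one. This proves the direct part of Theorem~\ref{thm:restricted}.

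\section{Converse}

\subsection{Channels on Which the Ratio Is Tight}\label{sec:tight}

We build a channel from two finite families of sets. Let $\{A_i\}$ be subsets of $\set S$, and let the state be uniform on $\set S$. Let $\{B_j\}$ be subsets of a set $\set Y_0$, each of size $|\set Y_0|/\sM$. An input is a pair $(i,j)$. If the state lies in $A_i$, the output is uniform on $B_j$. Otherwise the output is an erasure symbol outside $\set Y_0$.

\begin{lemma}\label{lem:cover}
Let $\alpha=\sT'/\sT$, $\beta=\sM'/\sM$, and $\epsilon>0$. Suppose that
\begin{enumerate}
\item[(i)] any $k\le\sT'$ of the sets $A_i$ cover at most a fraction $F_{\sT}(k)+\epsilon$ of $\set S$;
\item[(ii)] any $k\le\sM'$ of the sets $B_j$ cover at most a fraction $1-e^{-k/\sM}+\epsilon$ of $\set Y_0$.
\end{enumerate}
Then
\begin{equation}\label{eq:cover}
\Pc(\sM',\sT')\le\gamma(\sT,\sT',\beta)+\Bigl(1+\frac\alpha\beta\Bigr)\epsilon+\frac{\sT'}{\sM'} .
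\end{equation}
\end{lemma}

\begin{proof}
Fix a classical code. On an erasure the decoder can output at most $\sT'$ different messages, so erasures contribute at most $\sT'/\sM'$ to the success probability. For the cell $(m,t)$ with $f(m,t)=(i,j)$, define
\[
a_{mt}=\sT'\,\frac{|\{s\in A_i\colon h(s,m)=t\}|}{|\set S|},
\qquad
b_{mt}=\frac{|\{y\in B_j\colon\psi(y,t)=m\}|}{|B_j|}\le1 .
\]
The rest of the success probability is the average of $a_{mt}b_{mt}$ over the $\sM'\sT'$ cells.

Consider a set $\set E$ of $u\sM'\sT'$ cells, of which $k_m$ lie in row $m$ and $l_t$ in column $t$. The sets counted by $a_{mt}$ are disjoint within a row. Hence (i) and the concavity of $F_{\sT}$ give
\begin{equation}\label{eq:rows}
\frac1{\sM'\sT'}\sum_{\set E}a_{mt}\le\frac1{\sM'}\sum_mF_{\sT}(k_m)+\epsilon\le F_{\sT}(u\sT')+\epsilon .
\end{equation}
The sets counted by $b_{mt}$ are disjoint within a column, so (ii) similarly gives
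\begin{equation}\label{eq:cols}
\frac1{\sM'\sT'}\sum_{\set E}b_{mt}\le\frac1{\beta\sT'}\sum_t\bigl(1-e^{-l_t/\sM}+\epsilon\bigr)\le\frac{1-e^{-\beta u}+\epsilon}{\beta}.
\end{equation}

Sort each of the lists $\{a_{mt}\}$ and $\{b_{mt}\}$ in nonincreasing order. View the results as step functions $a^*$ and $b^*$ on $[0,1]$, with steps of width $1/(\sM'\sT')$. Then, for all $u\in[0,1]$,
\[
\int_0^ua^*\le\int_0^u\phi+\epsilon,
\qquad
\int_0^ub^*\le\int_0^ue^{-\beta\tau}\dd\tau+\frac\epsilon\beta .
\]
At the ends of the steps these inequalities are \eqref{eq:rows} and \eqref{eq:cols}. Within a step, their left sides are affine and their right sides concave.

By the rearrangement inequality, the average of $a_{mt}b_{mt}$ is at most $\int_0^1a^*b^*$. We apply \eqref{eq:hardy} first with $w=b^*\le1$ and then with $w=\phi\le\alpha$ to obtain
\[
\int_0^1a^*b^*\le\int_0^1\phi\,b^*+\epsilon\le\int_0^1\phi(\tau)e^{-\beta\tau}\dd\tau+\frac{\alpha\epsilon}\beta+\epsilon .\qedhere
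\]
\end{proof}

To verify (ii) we shall use that, for integers $K\ge1$ and $k\ge0$,
\begin{equation}\label{eq:expapprox}
e^{-k/K}-\Bigl(1-\frac1K\Bigr)^k\le\frac{k\,e^{-(k-1)/K}}{2K^2}\le\frac1{2K}.
\end{equation}

We now prove \eqref{eq:tight}, using for both families the subset construction behind the example of \cite{BF}. Fix $\epsilon\in(0,1/2)$. Choose $\sM\ge1/\epsilon$ so that $\sM'=\beta\sM$ is an integer and $\sT'/\sM'\le\epsilon$. Let $N$ be a multiple of $\sM\sT$. Let $\set S$ consist of the subsets of $[N]$ of size $N/\sT$, and $\set Y_0$ of those of size $N/\sM$. For $i,j\in[N]$ put
\[
A_i=\{s\in\set S\colon i\in s\},\qquad B_j=\{y\in\set Y_0\colon j\in y\}.
\]
As $N\to\infty$, the fraction covered by the sets $A_i$ with $k$ distinct indices tends to $1-(1-1/\sT)^k$. For the sets $B_j$ it tends to $1-(1-1/\sM)^k$. In view of \eqref{eq:expapprox}, conditions (i) and (ii) hold for large $N$. For small $\epsilon$, Lemma~\ref{lem:cover} gives the classical bound in \eqref{eq:tight}.

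For the NS bound, let $d(j,y)=\ind\{j\in y\}$ for $y\in\set Y_0$, and $d(j,y)=1/\sM$ when $y$ is the erasure. For $x=(i,j)$ define
\[
q=N^{-2},\qquad p=\sT q\,\ind\{i\in s\},\qquad v=q\,d,\qquad r=p\,d .
\]
The four expressions in \eqref{eq:F1} are $pd$, $p(1-d)$, $(\sT q-p)d$, and $(\sT q-p)(1-d)$, which are nonnegative. The average of $\ind\{i\in s\}$ over $i$ is $1/\sT$ and that of $d$ over $j$ is $1/\sM$, so the quadruple is feasible and balanced. Its value is one, because $r=p$ whenever $p(x|s)W(y|x,s)>0$. Lemma~\ref{lem:lptobox} gives $\Pns(\sM,\sT)=1$ and completes the proof of Theorem~\ref{thm:main}.

\subsection{Hardness of Approximation}\label{sec:hard}

We use Feige's theorem on maximum coverage \cite{Feige} in the following form \cite{FLT,KPV}. An instance is an integer $K$ and a family of subsets of a finite universe, each containing a fraction $1/K$ of it. For all constants $c_0,\epsilon>0$, it is NP-hard to distinguish the following two cases.
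\begin{itemize}
\item \emph{Yes:} some $K$ of the sets partition the universe.
\item \emph{No:} for every $k\le c_0K$, any $k$ sets cover at most a fraction $1-(1-1/K)^k+\epsilon$ of it.
\end{itemize}

Take $\epsilon<1/e$ and $c_0=\ln(1/\epsilon)$. Instances with bounded $K$ can be decided by exhaustive search, so we may assume that $K$ exceeds any given constant, in particular $1/\epsilon$. Let $\{A_i\}$ be the given family, and let $\{B_j\}$ consist of $K$ copies of it on disjoint universes. Set $\sT=K$ and $\sM=K^2$. The channel of Section~\ref{sec:tight} then has polynomial size.

In the Yes case, some $\sT$ sets $A_{i_t}$ partition $\set S$, and some $\sM$ sets $B_{j_m}$ partition $\set Y_0$. The helper announces the $t$ for which $s\in A_{i_t}$, and the encoder sends $(i_t,j_m)$. The output lies in $B_{j_m}$ and reveals $m$, so $\Pc(\sM,\sT)=1$.

In the No case, (i) holds with $\sT'=\sT$. Within one copy, any $k$ sets cover at most a fraction $1-e^{-k/K}+2\epsilon$. For $k\le c_0K$ this follows from \eqref{eq:expapprox}, and for larger $k$ the bound exceeds one. Averaging over the copies and using concavity gives (ii) with $2\epsilon$ in place of $\epsilon$. Lemma~\ref{lem:cover} yields
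\[
\Pc(\sM,\sT)\le\gamma(K,K,1)+4\epsilon+\frac1K .
\]
By Proposition~\ref{prop:gamma}, this is below $\frac12(1-e^{-2})+\delta$ when $\epsilon$ is small and $K$ is large. Theorem~\ref{thm:algo} follows.

\subsection{The Restricted Settings}\label{sec:resconverse}

Let $R$ exceed the right side of \eqref{eq:Cres}. By Lemma~\ref{lem:boxtolp}, it suffices to bound the value of a balanced quadruple for $(Q_S^n,W^n)$. For a PMF $P$ on $\set X\times\set S\times\set Y$, let
\[
D(P)=D(P_S\|Q_S)+D(P_{Y|X,S}\|W\,|\,P_{X,S}).
\]
All entropies and mutual informations below are computed under $P$. Every triple of sequences of joint type $P$ satisfies
\begin{equation}\label{eq:typeprob}
Q_S^n(s)\,W^n(y|x,s)=2^{-n\left(H(S)+H(Y|X,S)+D(P)\right)} .
\end{equation}
Let $\Sigma_P$ be the sum of $r$ over these triples. The usual bounds on the sizes of type classes give
\begin{align*}
\Sigma_P&\le2^{n(H(S)+H(Y|X,S))} &&\text{since $r\le p$ and $\textstyle\sum_xp=1$},\\
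\Sigma_P&\le\sT\,2^{nH(S,Y|X)} &&\text{since $r\le\sT q$ and $\textstyle\sum_xq=1$},\\
\Sigma_P&\le(\sT/\sM)\,2^{n(H(Y)+H(S|X,Y))} &&\text{since $r\le\sT v$ and $\textstyle\sum_xv=1/\sM$},\\
\Sigma_P&\le(1/\sM)\,2^{nH(S,Y)} &&\text{since $\textstyle\sum_xr=1/\sM$}.
\end{align*}
Multiplying by \eqref{eq:typeprob}, we see that type $P$ contributes at most $2^{-n\Delta(P)}$ to the value, where
\[
\Delta(P)=D(P)+\max\bigl\{0,\;I(X;S)-\Rh,\;R-\Rh-I(X;Y)+I(X;S),\;R-I(X;Y|S)\bigr\}.
\]

If $\Delta(P)$ were zero, then $P$ would have the form $Q_SP_{X|S}W$ with $I(X;S)\le\Rh$, and $R$ would not exceed \eqref{eq:minform}. This contradicts the choice of $R$. Thus $\Delta$ is positive on the simplex. It is also lower semicontinuous, so its minimum is positive. There are polynomially many types, so the success probability tends to zero exponentially fast. This completes the proof of Theorem~\ref{thm:restricted}.

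\appendix

\section{Proofs of Propositions~\ref{prop:noaux} and~\ref{prop:gamma}}\label{app:props}

Choosing $U=X$ and a constant $V$ shows that \eqref{eq:LWY} is at least \eqref{eq:C}. For the other direction, take any PMF allowed in \eqref{eq:LWY} and let $\bar U=(U,V,X)$. The variable $V$ is independent of $S$, and $X$ is conditionally independent of $S$ given $(U,V)$. Hence
\[
I(X;S)\le I(\bar U;S)=I(U;S|V)\le\Rh .
\]
Given $X$, the variables $\bar U$, $S$, $Y$ form a Markov chain in this order, so
\begin{align*}
I(U;Y|V)-I(U;S|V)&\le I(\bar U;Y)-I(\bar U;S)\\
&=I(X;Y)-I(X;S)+I(\bar U;Y|X)-I(\bar U;S|X)\\
&\le I(X;Y)-I(X;S).
\end{align*}
This proves Proposition~\ref{prop:noaux}.

By \eqref{eq:FK}, $\int_0^u\phi=F_{\sT}(\sT'u)\ge\int_0^u\alpha e^{-\alpha\tau}\dd\tau$. Applying \eqref{eq:hardy} with $w(\tau)=e^{-\beta\tau}$ gives
\[
\gamma(\sT,\sT',\beta)\ge\int_0^1\alpha e^{-(\alpha+\beta)\tau}\dd\tau ,
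\]
which is \eqref{eq:gammabound}. As $\sT\to\infty$ with $\alpha$ fixed, $\phi(\tau)$ converges boundedly to $\alpha e^{-\alpha\tau}$. This proves Proposition~\ref{prop:gamma}.

\end{document}
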